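\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern, mathtools, amssymb, amsthm, enumerate, geometry, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Sob}{\mathcal S}
\renewcommand{\d}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Global Convergence of MMD Flows in Every Dimension under Sobolev Regularization with Dirichlet Boundary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

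\begin{document}
\maketitle

\begin{abstract}
On the real line, Duong, Rux, Stein and Steidl regularized the maximum mean discrepancy (MMD) with negative distance kernel by an $H^1$ term acting on quantile functions. We carry this regularization to $\R^d$, replacing quantile functions by generators on a cylinder $(0,1)\times B^k$ whose values are fixed on the lateral boundary. Despite the lack of convexity, the resulting $L_2$ gradient flow converges globally, for all initial and target measures with finite second moments.
If the boundary datum parametrizes the target over $(0,1)$ and $k\ge3$, then for every diffusion constant $\lambda>0$ the squared MMD is $O(e^{-(k-2)^2\lambda t/2})$, the support converges exponentially, and finitely supported targets are reached in finite time.
The Sobolev term need not know the target: if $\lambda$ decreases like $1/t$, it suffices that the boundary values cover the support of the target, and a single datum serves all targets. For targets in a given ball, accuracy $\varepsilon$ is reached in time $O(\varepsilon^{-8d-6})$ when $k$, the datum and the initial $\lambda$ are adapted to $\varepsilon$.
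Except for the arrival in finite time, the results hold for a class of linearly convex functionals which includes the Gaussian MMD. We also prove counterparts for Wasserstein minimizing movements. The main tool is a Pohozaev identity in the latent variable.
\end{abstract}

\section{Introduction}
Gradient flows of the maximum mean discrepancy (MMD) are meant to move an initial measure to a target $\nu$, and the basic question is whether they do. For the negative distance kernel $K(x,y)=-|x-y|$ on the real line, the functional is convex in the quantile function and the flow is well understood \cite{DSBHS}. In dimension $d\ge2$, geodesic convexity is lost \cite{HGBS}.

Duong, Rux, Stein and Steidl \cite{DRSS} added to the one-dimensional functional a Sobolev term in the quantile function $u$, namely $\frac\lambda2|u-Q_\nu|_{H^1}^2$ for the negative and $\frac\lambda2|u|_{H^1}^2$ for the positive kernel. They proved existence of the flows, and observed numerically that the regularization removes the ``dissipation-of-mass'' defect, in which thin layers of mass stay away from the target forever. They suggested that a multi-dimensional version might give existence and prevent mass from spreading to infinity. We show that such a version exists, and that it also gives convergence to the target from every initial measure.

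Much has been learned about the unregularized flow in the meantime. It is well posed for densities in suitable $L_p$ spaces \cite{RSW}, see also \cite{FKS} for a construction by lifting to $L_2$. Convergence has been proved near smooth positive targets on the torus \cite{CCCF}, for uniform targets and a class of kernels on closed manifolds \cite{LR}, and under bounds which are assumed along the trajectory \cite{AKSG,RSW}. A global Polyak--{\L}ojasiewicz inequality is false \cite{RSW}. Global results for general targets come from modified dynamics. Annealed noise gives a logarithmic rate for smooth functionals \cite{Chizat}. Reaction terms \cite{GDMZ} and jumps \cite{DLRR} give convergence by moving mass without transporting it; the latter result covers the distance kernel for $L_p$ densities, without a rate. A gradient penalty on the witness function gives convergence up to a residual, which is quantified under a source condition along the trajectory \cite{TSGC}. For potential energies, nonlinear diffusions were analyzed on one-dimensional manifolds in \cite{BMV}.

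Our flow is deterministic, and it has neither jumps nor changing weights. We write the measure $\gamma_t$ as the law of a generator $g(t)\colon Z\to\R^d$ on the cylinder $Z=(0,1)\times B^k$, fix a reference generator $T$, and consider the $L_2$ gradient flow of the MMD plus $\frac\lambda2|g-T|_{H^1}^2$. Formally, it reads
\begin{equation}\label{eq:intro}
\partial_t g=\lambda\Delta(g-T)-\nabla\Phi_{\gamma_t}(g),\qquad g=T\ \text{ on }(0,1)\times\partial B^k,
\end{equation}
with Neumann conditions for $g-T$ at the two ends of $Z$. Here $\Phi_\mu$ is the first variation of the MMD functional. The setting of \cite{DRSS} corresponds to $d=1$ and $k=0$. For every $d$ and all initial and target measures in $\P_2(\R^d)$, the additional latent variables lead to the following results.
\begin{itemize}
\item \emph{Exponential convergence} if $T$ parametrizes the target over $(0,1)$ and $k\ge3$, see Theorem~\ref{thm:A}. The rate $(k-2)^2\lambda/2$ holds for every $\lambda>0$ and depends neither on $d$ nor on $\nu$. The flow also converges exponentially in $W_\infty$, so that mass neither escapes nor stays behind. Finitely supported targets are reached in finite time.
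\item \emph{Global convergence with a Sobolev term that does not contain the target}, if $\lambda(t)=\lambda_0/(1+\lambda_0t)$ and the boundary values of $T\in W^{1,1}$ cover $\supp\nu$, see Theorem~\ref{thm:B}. One $T$ works for all targets. For targets in a given ball, and $k,T,\lambda_0$ adapted to the accuracy $\varepsilon$, the time needed is polynomial in $1/\varepsilon$, see Corollary~\ref{cor:poly}.
\item \emph{Counterparts for Wasserstein minimizing movements} with fixed $\lambda$ and initial measures of finite energy, see Theorem~\ref{thm:C}. Without the target in the Sobolev term, they hold for targets in a given ball and up to an error $O(\sqrt\lambda)$.
\end{itemize}
The regularization may be arbitrarily weak. For $d\ge2$ and bounded densities, the unregularized flow is recovered on bounded time intervals as $\lambda\downarrow0$. Moreover, only the arrival in finite time uses the particular kernel.

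The idea is the following. The MMD functional is convex along mixtures $(1-\theta)\mu+\theta\rho$, but these curves have in general infinite Wasserstein speed. If we push a generator into the interior of $Z$ and fill the vacated layer with its boundary values, then its law moves along such a mixture. The $L_2$ speed of this motion is controlled by the Sobolev term. Thus the Sobolev term turns linear convexity into a gradient inequality.

The computation behind this is the classical identity of Rellich and Pohozaev \cite{Poh}, which Knops and Stuart \cite{KS} combined with quasiconvexity to prove uniqueness of elastic equilibria. That a bounded speed of the mixture curve implies convergence of MMD flows was observed by Arbel et al.\ \cite{AKSG}, who assume the bound. Our use of a decreasing $\lambda$ is related to Struwe's monotonicity trick \cite{Struwe}. The picture of a good state invading from the boundary is familiar from traveling fronts \cite{Risler} and spatially coupled codes \cite{KRU}.

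We do not claim that the law of \eqref{eq:intro} is itself a Wasserstein gradient flow, which is why Section~\ref{sec:mm} treats that geometry separately. Nor do we claim uniqueness for the distance kernel; the theorems apply to every solution.

\paragraph{Outline of the paper.}
Section~\ref{sec:flows} introduces the functionals and their regularized flows. Section~\ref{sec:main} contains the Pohozaev inequality and the two main theorems. Section~\ref{sec:mm} deals with minimizing movements in the Wasserstein space. Existence and the limit $\lambda\downarrow0$ are proved in the appendix.

\section{Gradient Flows of Generators}\label{sec:flows}
In this section, we describe the class of functionals and the Cauchy problem. For the Wasserstein spaces $(\P_q(\R^d),W_q)$, we refer to \cite{AGS}.

\subsection{Functionals on \texorpdfstring{$\P_2(\R^d)$}{P2(Rd)}}
Let $k\ge1$, let $B=B^k$ be the open unit ball in $\R^k$, and put
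\[
Z\coloneqq(0,1)\times B,\qquad \Gamma\coloneqq(0,1)\times\partial B .
\]
Points of $Z$ are written $x=(s,z)$. By $\Lambda$ and $\sigma$ we denote the uniform probability measures on $Z$ and $\Gamma$. The space $L_2\coloneqq L_2(Z,\Lambda;\R^d)$ has norm $\|\cdot\|$, and $\langle u,v\rangle\coloneqq\int u\cdot v\d\Lambda$. We call $u\in L_2$ a \emph{generator} of $\mu_u\coloneqq u_\#\Lambda$. Every measure in $\P_2(\R^d)$ has a generator, even one depending on $s$ only, and $W_q(\mu_u,\mu_v)\le\|u-v\|_{L_q}$.

With $\F\colon\P_2(\R^d)\to\R$ we associate $F(u)\coloneqq\F(\mu_u)$. We call $\F$ \emph{admissible} with constant $L$ if the following conditions hold.
\begin{enumerate}[({A}1)]
\item For every $\mu$, there is an $L$-Lipschitz function $\Phi_\mu\colon\R^d\to\R$, differentiable outside a countable set $A_\mu$, such that
\begin{equation}\label{eq:convex}
\F(\rho)\ge\F(\mu)+\int\Phi_\mu\d(\rho-\mu)\qquad\text{for all }\rho\in\P_2(\R^d).
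\end{equation}
\item We have $F=F_1-F_2$, where $F_1,F_2\colon L_2\to\R$ are convex and Lipschitz on bounded sets. Every $p\in\partial_*F(u)\coloneqq\partial F_1(u)-\partial F_2(u)$ satisfies $|p|\le L$ a.e., and $p=\nabla\Phi_{\mu_u}(u)$ a.e.\ on $\{u\notin A_{\mu_u}\}$.
\end{enumerate}
By \eqref{eq:convex}, the functional $\F$ is convex along mixtures and $L$-Lipschitz with respect to $W_1$. We extend it continuously to $\P_1(\R^d)$, so that \eqref{eq:convex} holds for all $\rho\in\P_1(\R^d)$.

Our main example is the MMD functional of the negative distance kernel,
\[
\F_\nu(\mu)\coloneqq\MMD_K^2(\mu,\nu)=-\frac12\iint|y-y'|\d(\mu-\nu)(y)\d(\mu-\nu)(y').
\]
It is nonnegative and vanishes only at $\mu=\nu$. Convergence in this MMD implies narrow convergence \cite[Proposition A.4]{RSW}.

\begin{lemma}\label{lem:mmd}
For every $\nu\in\P_2(\R^d)$, the functional $\F_\nu$ is admissible with $L=2$.
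\end{lemma}

\begin{proof}
Let $\Phi_\mu\coloneqq\int|\cdot-y|\d(\nu-\mu)(y)$, and let $A_\mu$ be the set of atoms of $\mu+\nu$. The two sides of \eqref{eq:convex} differ by $\MMD_K^2(\rho,\mu)\ge0$, and differentiability outside $A_\mu$ follows by dominated convergence. This proves (A1). Up to an additive constant, which we absorb into $F_1$, we have $F=F_1-F_2$ with
\[
F_1(u)=\iint|u(x)-y|\d\nu(y)\d\Lambda(x),\qquad
F_2(u)=\frac12\iint|u(x)-u(x')|\d\Lambda(x)\d\Lambda(x').
\]
Both are convex and $1$-Lipschitz in the $L_1$ norm, so their subgradients are bounded by $1$ a.e. Let $\eta\in L_2$ vanish on $\{u\in A_{\mu_u}\}$. For almost all pairs with $u(x)=y$ or $u(x)=u(x')$, the common value is an atom, so $\eta$ vanishes at the points concerned. Hence $\theta\mapsto F_i(u+\theta\eta)$ is differentiable at $0$ by dominated convergence, and the derivative equals $\langle p_i,\eta\rangle$ for each $p_i\in\partial F_i(u)$. The difference of the two derivatives is $\langle\nabla\Phi_{\mu_u}(u),\eta\rangle$, which gives (A2).
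\end{proof}

\begin{example}[Smooth functionals]\label{ex:smooth}
Let $\varphi$ be a bounded map from $\R^d$ into a Hilbert space $\mathcal H$ with bounded, Lipschitz derivative, and let $f\in\mathcal H$. Then $\F(\mu)=\frac12\|\int\varphi\d\mu-f\|_{\mathcal H}^2$ is admissible with $\Phi_\mu=\langle\varphi(\cdot),\int\varphi\d\mu-f\rangle_{\mathcal H}$. Indeed, $F$ has the Lipschitz gradient $u\mapsto\nabla\Phi_{\mu_u}(u)$, so we can take $F_2=c\|\cdot\|^2$ with $c$ large. This covers the Gaussian MMD and the quadratic risk of two-layer networks with such features. In the same way, $\F(\mu)=\int\Phi\d\mu$ is admissible for every, possibly non-convex, potential $\Phi$ with bounded, Lipschitz gradient.
\end{example}

\subsection{Flows on \texorpdfstring{$L_2$}{L2}}
Let $H^1_\Gamma$ consist of the maps in $H^1(Z;\R^d)$ with zero trace on $\Gamma$. It embeds compactly into $L_2$, and the Poincar\'e inequality holds on it. Let $-\Delta$ be the self-adjoint operator of the form $\|\nabla h\|^2$ on $H^1_\Gamma$. Componentwise, it has the orthogonal eigenbasis $\cos(n\pi s)\varphi_j(z)$, where the $\varphi_j$ are the Dirichlet eigenfunctions of $B$. Its heat kernel is the product of the Neumann kernel of $(0,1)$ and the Dirichlet kernel of $B$. Hence $e^{\theta\Delta}$ is a contraction on $L_2$ and on $L_\infty$, and
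\begin{equation}\label{eq:heat}
\|\nabla e^{\theta\Delta}h\|\le\theta^{-1/2}\|h\|,\qquad
\|e^{\theta\Delta}h\|_\infty\le C_k\,\theta^{-(k+1)/4}\|h\|,\qquad\theta>0 .
\end{equation}

Fix a \emph{reference generator} $T\in L_2$ and a positive, non-increasing $\lambda\in C^1([0,\infty))$. The gradient flow of $F(u)+\frac\lambda2\|\nabla(u-T)\|^2$ on $T+H^1_\Gamma$ is the Cauchy problem
\begin{equation}\label{eq:cauchy}
\begin{cases}
\partial_tg(t)=\lambda(t)\Delta\big(g(t)-T\big)-p(t),\quad p(t)\in\partial_*F(g(t)),\\
g(0)=g_0 .
\end{cases}
\end{equation}
A \emph{strong solution} is a function $g\in C([0,\infty);L_2)\cap H^1_{\rm loc}((0,\infty);L_2)$ with $g(0)=g_0$ such that, for a.e.\ $t$, we have $g(t)-T\in\dom(\Delta)$ and the equation holds. Throughout, we write
\[
h\coloneqq g-T,\qquad\gamma_t\coloneqq g(t)_\#\Lambda,\qquad D\coloneqq\tfrac\lambda2\|\nabla h\|^2,\qquad G\coloneqq F(g)+D .
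\]

\begin{theorem}[Existence and energy identity]\label{thm:ex}
Let $\F$ be admissible. For every $g_0\in L_2$, problem \eqref{eq:cauchy} has a strong solution. With $\theta(t)\coloneqq\int_0^t\lambda$, every strong solution satisfies
\begin{equation}\label{eq:duhamel}
h(t)=e^{\theta(t)\Delta}h(0)-\int_0^te^{(\theta(t)-\theta(r))\Delta}p(r)\d r .
\end{equation}
Further, $G$ is locally absolutely continuous on $(0,\infty)$, and
\begin{equation}\label{eq:energy}
G'=-\|\partial_tg\|^2+\frac{\lambda'}{\lambda}D\quad\text{a.e.},\qquad
G(1)\le F(T)+\big(\|g_0-T\|+2L\big)^2 .
\end{equation}
\end{theorem}

The next statement justifies calling \eqref{eq:cauchy} a regularization of the Wasserstein gradient flow. It is not used later.

\begin{proposition}[Convergence for $\lambda\downarrow0$]\label{prop:limit}
Let $\F$ be as in Example~\ref{ex:smooth}, or let $\F=\F_\nu$ with $d\ge2$ and with $\nu,\gamma_0$ having bounded densities. Let $\bar\gamma$ solve $\partial_t\bar\gamma_t=\dive(\bar\gamma_t\nabla\Phi_{\bar\gamma_t})$ with $\bar\gamma_0=\gamma_0$. If $\lambda(0)\to0$ while $k,T,g_0$ are fixed, then $W_2(\gamma_t,\bar\gamma_t)\to0$ uniformly on bounded time intervals.
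\end{proposition}

\section{Global Convergence under Sobolev Regularization}\label{sec:main}
In this section, $\F$ is admissible. We first derive one inequality for general $T$. We then apply it to a reference generator which represents the target, and finally to one which is unrelated to the target.

\subsection{A Pohozaev inequality for both regularizations}
A \emph{weight} is a function $0\le w\in C^\infty(\overline\Gamma)$ with $\int w\d\sigma=1$. Let $\bar w(s)$ be its mean over $\{s\}\times\partial B$, and let $\psi(s,\cdot)$ be the harmonic function on $B$ with mean zero and normal derivative $w(s,\cdot)-\bar w(s)$. By elliptic regularity, the vector field
\begin{equation}\label{eq:xi}
\xi(s,z)\coloneqq\Big(s-\int_0^s\bar w(r)\d r,\ \frac{\bar w(s)z+\nabla_z\psi(s,z)}{k}\Big)
\end{equation}
is smooth on $\overline Z$. With the outer normal $n$, it satisfies
\[
\dive\xi=1\ \text{ in }Z,\qquad\xi\cdot n=w/k\ \text{ on }\Gamma,\qquad\xi\cdot n=0\ \text{ on }\{0,1\}\times B .
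\]
We need its one-sided Lipschitz constant and the \emph{weighted boundary law} of $T$,
\[
\ell_\xi\coloneqq\sup_{x\in Z,\,|a|=1}a\cdot\nabla\xi(x)\,a,\qquad\rho_w\coloneqq(T|_\Gamma)_\#(w\sigma).
\]
We use the latter in two cases:
\begin{enumerate}[(a)]
\item $T\in L_2\cap W^{1,1}(Z;\R^d)$ and $w$ is any weight. Then $T|_\Gamma\in L_1(\sigma)$ is the trace.
\item $T\in L_2$ depends on $s$ only and $w\equiv1$. Then $\xi=(0,z/k)$, and $\xi\cdot\nabla T=0$.
\end{enumerate}

\begin{lemma}\label{lem:poh}
In both cases, every strong solution of \eqref{eq:cauchy} satisfies, for a.e.\ $t$,
\begin{equation}\label{eq:poh}
G-\F(\rho_w)\le\|\xi\|_\infty\|\partial_tg\|\,\|\nabla h\|+2\ell_\xi D-\langle p,\xi\cdot\nabla T\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Let $u\in T+H^1_\Gamma$ and let $\phi\colon\R^d\to\R$ be Lipschitz. In case (a), we have $\phi\circ u\in W^{1,1}(Z)$ with trace $\phi\circ T$ on $\Gamma$. Since $|\Gamma|/|Z|=k$, the divergence theorem for $(\phi\circ u)\xi$ gives
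\begin{equation}\label{eq:gauss}
\int\xi\cdot\nabla(\phi\circ u)\d\Lambda=\int\phi\d(\rho_w-\mu_u).
\end{equation}
In case (b), only derivatives in $z$ occur, and we obtain \eqref{eq:gauss} by arguing on each slice $\{s\}\times B$.

Take $u=g(t)$ and $\phi=\Phi_{\gamma_t}$. We claim that $\xi\cdot\nabla(\phi\circ u)=p\cdot(\xi\cdot\nabla u)$ a.e. On $\{u\notin A_{\gamma_t}\}$, this follows from (A2) and the chain rule along coordinate lines. The remaining set is a countable union of level sets of $u$, and there the derivatives of $u$ and of $\phi\circ u$ vanish a.e. This proves the claim. Now \eqref{eq:convex}, \eqref{eq:gauss} and $-p=\partial_tg-\lambda\Delta h$ yield
\begin{equation}\label{eq:step1}
F(g)-\F(\rho_w)\le-\langle p,\xi\cdot\nabla g\rangle
=\langle\partial_tg,\xi\cdot\nabla h\rangle-\lambda\langle\Delta h,\xi\cdot\nabla h\rangle-\langle p,\xi\cdot\nabla T\rangle .
\end{equation}

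Next, let $v$ be a finite linear combination of eigenfunctions of $\Delta$. It is smooth on $\overline Z$, and two integrations by parts give
\begin{align*}
\int_Z\Delta v\cdot(\xi\cdot\nabla v)
={}&\int_{\partial Z}\Big(\partial_nv\cdot(\xi\cdot\nabla v)-\tfrac12(\xi\cdot n)|\nabla v|^2\Big)\\
&+\int_Z\Big(\tfrac12|\nabla v|^2\dive\xi-\sum_{i,j}\partial_i\xi_j\,\partial_iv\cdot\partial_jv\Big).
\end{align*}
At the two ends of $Z$, both $\partial_nv$ and $\xi\cdot n$ vanish. On $\Gamma$, we have $\partial_jv=n_j\partial_nv$, so the boundary integrand is $\frac12(\xi\cdot n)|\partial_nv|^2\ge0$. Therefore
\[
\langle\Delta v,\xi\cdot\nabla v\rangle\ge\big(\tfrac12-\ell_\xi\big)\|\nabla v\|^2 .
\]
By density in the graph norm, this holds for all $v\in\dom(\Delta)$. Thus the middle term on the right of \eqref{eq:step1} is at most $(2\ell_\xi-1)D$, and \eqref{eq:poh} follows.
\end{proof}

\subsection{Flows with the target in the Sobolev term}
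Let $Q_\nu\colon(0,1)\to\R^d$ be any measurable map which pushes the Lebesgue measure forward to $\nu$, regarded as a function on $Z$. For $d=1$, we may take the quantile function. No regularity of $Q_\nu$ is required.

\begin{theorem}\label{thm:A}
Let $\F\ge0$ be admissible, and let $\nu\in\P_2(\R^d)$ satisfy $\F(\nu)=0$. Let $T=Q_\nu$, $k\ge3$, let $\lambda>0$ be constant, and put $\omega\coloneqq(k-2)^2\lambda/2$. Then, for every $g_0\in L_2$, every strong solution of \eqref{eq:cauchy} has the following properties.
\begin{enumerate}[(i)]
\item For all $t\ge1$,
\[
\F(\gamma_t)\le G(t)\le\big(\|g_0-Q_\nu\|+2L\big)^2e^{-\omega(t-1)} .
\]
\item For all $t\ge2$, we have $W_\infty(\gamma_t,\nu)\le\|h(t)\|_\infty\le Ce^{-2\omega t/(k+5)}$, where $C$ depends only on $k,\lambda,L$ and $\|g_0-Q_\nu\|$. In particular, $\supp\gamma_t\to\supp\nu$ exponentially in the Hausdorff distance.
\item If $\F=\F_\nu$ and $\nu$ is finitely supported, then $\gamma_t=\nu$ for all sufficiently large $t$.
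\end{enumerate}
\end{theorem}

\begin{proof}
(i) We are in case (b), with $\rho_w=\nu$ and $\|\xi\|_\infty=\ell_\xi=1/k$. Since $D\le G$, Lemma~\ref{lem:poh} gives
\[
(k-2)G\le\|\partial_tg\|\,\|\nabla h\|\le\|\partial_tg\|\sqrt{2G/\lambda}.
\]
Hence $-G'=\|\partial_tg\|^2\ge\omega G$, and the bound for $G(1)$ in \eqref{eq:energy} finishes the proof.

(ii) By (i) and the Poincar\'e inequality, $\|h(t)\|\le Ce^{-\omega t/2}$ for $t\ge1$. For $0<r\le1$, we start \eqref{eq:duhamel} at time $t-r$ and use \eqref{eq:heat} and $|p|\le L$ to get
\[
\|h(t)\|_\infty\le C_k(\lambda r)^{-(k+1)/4}\|h(t-r)\|+Lr .
\]
The choice $r=e^{-2\omega t/(k+5)}$ gives the assertion.

(iii) In this part, constants may depend on $\nu,d,k,\lambda$. Let $y_1,\dots,y_N$ be the atoms of $\nu$, let $r_0>0$ be a lower bound for their mutual distances, and put $Z_i\coloneqq\{T=y_i\}$. By (ii), we may assume $\|h\|_\infty\le r_0/4$. We use a tilde for evaluation at the second integration variable and put $a\coloneqq T-\tilde T$. For $0\le\theta\le\frac32$,
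\begin{align*}
F(T+\theta h)&=\frac12\iint\Big(|a+\theta h|+|a-\theta\tilde h|-|a+\theta(h-\tilde h)|-|a|\Big)\d\Lambda\d\Lambda=\theta J+R(\theta),\\
J&\coloneqq\frac12\sum_i\iint_{Z_i\times Z_i}\big(|h|+|\tilde h|-|h-\tilde h|\big)\d\Lambda\d\Lambda ,
\end{align*}
where $R$ is the contribution of $\{a\ne0\}$. On this set, all arguments have norm at least $r_0/4$. Thus $R'(0)=0$ and $|R''|\le C\|h\|^2$. The same splitting shows that each $F_i(T+\theta h)$ is differentiable at $\theta=1$. Hence $\langle p,h\rangle=J+R'(1)$, and
\begin{equation}\label{eq:virial}
\frac12\frac{\d}{\d t}\|h\|^2\le-S+C\|h\|^2,\qquad S\coloneqq\lambda\|\nabla h\|^2+J .
\end{equation}

Partition $\R^d\setminus\{0\}$ into finitely many cones in each of which any two vectors form an angle of at most $\pi/3$. The integrand of $J$ is nonnegative, and it is at least $\min\{|h|,|\tilde h|\}$ if $h$ and $\tilde h$ lie in the same cone. With $m(r)\coloneqq\Lambda(|h|>r)$, the layer cake formula and the Cauchy--Schwarz inequality over the finitely many pairs of a set $Z_i$ and a cone give
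\[
J\ge c\int_0^\infty m(r')^2\d r'\ge c\,r\,m(r)^2\qquad\text{for all }r>0 .
\]
On the other hand, the Sobolev inequality gives $m(r)\le C(\sqrt S/r)^q$ for some $q\in(2,3]$. For $0<S\le1$, we use the first bound for $r\le S^{2/5}$ and the second for $r>S^{2/5}$, and obtain
\[
\|h\|^2=2\int_0^\infty r\,m(r)\d r\le C\big(S^{11/10}+S^{(q+8)/10}\big)\le CS^{1+\delta},\qquad\delta\coloneqq\frac{q-2}{10}>0 .
\]
So $S\ge\min\{1,c\|h\|^{2/(1+\delta)}\}$. Since $y\coloneqq\|h\|^2$ tends to zero, \eqref{eq:virial} implies $y'\le-c\,y^{1/(1+\delta)}$ for large $t$. Therefore $y$ vanishes after a finite time.
\end{proof}

\begin{remark}[Role of the derivative and of the boundary condition]
The theorem does not just reflect a pull of the penalty towards $\nu$. Consider $\F(\mu)=\int\Phi\d\mu$, where $\Phi\ge0$ vanishes at $y_0$ and has a higher, nondegenerate local minimum at $y_1$, and let $\nu=\delta_{y_0}$. With the penalty $\frac\lambda2\|u-Q_\nu\|^2$, a trap near $y_1$ survives for all small $\lambda$. With the Sobolev term and Neumann conditions on all of $\partial Z$, the generator $g\equiv y_1$ is stationary for every $\lambda$.
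\end{remark}

\subsection{Flows without the target in the Sobolev term}
Now $T$ is chosen independently of $\F$. The weight $w$ appears only in the proof, so we are free to adapt it to the unknown minimizer. The price is that $2\ell_\xi D$ in \eqref{eq:poh} can no longer be absorbed into the left-hand side. However, if $\lambda$ decreases, then $D$ is itself part of the dissipation in \eqref{eq:energy}.

\begin{theorem}\label{thm:B}
Let $k\ge1$, $T\in L_2\cap W^{1,1}(Z;\R^d)$ and $\pi\coloneqq(T|_\Gamma)_\#\sigma$. For any $\lambda_0>0$, let
\[
\lambda(t)=\frac{\lambda_0}{1+\lambda_0t}.
\]
Then, for every admissible $\F$ and every $g_0\in L_2$, every strong solution of \eqref{eq:cauchy} has the following properties.
\begin{enumerate}[(i)]
\item For all $\nu\in\P_2(\R^d)$ with $\supp\nu\subseteq\supp\pi$,
\[
\limsup_{t\to\infty}\F(\gamma_t)\le\F(\nu).
\]
In particular, $\MMD_K(\gamma_t,\nu)\to0$ for $\F=\F_\nu$ and such $\nu$. If $\supp\pi=\R^d$, then $\F(\gamma_t)\to\inf\F$.
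\item If $T$ is smooth on $\overline Z$ and $w$ is a weight, then $\F(\gamma_t)\le\F(\rho_w)+O(t^{-\alpha})$, where $\alpha\coloneqq1/(4\kappa)$ for any $\kappa\ge\max\{1,\|\xi\|_\infty,\ell_\xi\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a weight $w$, let $\kappa,\alpha$ be as in (ii), and put $\zeta\coloneqq\xi\cdot\nabla T\in L_1$. Since $\lambda'=-\lambda^2$, the energy identity reads
\[
G'=-\lambda I,\qquad I\coloneqq\lambda^{-1}\|\partial_tg\|^2+D .
\]
By Young's inequality, $\|\partial_tg\|\,\|\nabla h\|\le I$. For every $\eta\in H^1_\Gamma$, the equation gives
\begin{align*}
|\langle p,\zeta\rangle|&\le L\|\zeta-\eta\|_{L_1}+\|\partial_tg\|\,\|\eta\|+\lambda\|\nabla h\|\,\|\nabla\eta\|\\
&\le I+L\|\zeta-\eta\|_{L_1}+\tfrac\lambda2\big(\|\eta\|^2+\|\nabla\eta\|^2\big).
\end{align*}
Let $e(\lambda)$ be the infimum over $\eta$ of the sum of the last two terms. As $H^1_\Gamma$ is dense in $L_1$, we have $e(\lambda)\downarrow0$ for $\lambda\downarrow0$. With $y\coloneqq G-\F(\rho_w)$, Lemma~\ref{lem:poh} now gives $y\le4\kappa I+e(\lambda)$, that is,
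\[
y'\le-\alpha\lambda\big(y-e(\lambda)\big).
\]
Hence $(\lambda^{-\alpha}y)'\le\alpha\lambda^{1-\alpha}e(\lambda)$. We integrate and substitute $r=\lambda(t)$ to obtain, for $t\ge1$,
\begin{equation}\label{eq:ode}
\F(\gamma_t)-\F(\rho_w)\le y(t)\le\Big(\frac{\lambda(t)}{\lambda(1)}\Big)^{\alpha}y(1)+\alpha\lambda(t)^\alpha\int_{\lambda(t)}^{\lambda(1)}\frac{e(r)}{r^{1+\alpha}}\d r .
\end{equation}

(i) Since $e(0+)=0$, the right-hand side of \eqref{eq:ode} tends to zero. So $\limsup_t\F(\gamma_t)\le\F(\rho_w)$ for every weight. As $\F$ is $W_1$-continuous, it remains to approximate $\nu$ in $W_1$ by measures $\rho_w$. We may assume $\nu=\sum_{i=1}^Nb_i\delta_{y_i}$ with $y_i\in\supp\pi$. For $\varepsilon>0$, the sets $\Gamma_i\coloneqq\{x\in\Gamma:|T(x)-y_i|<\varepsilon\}$ have positive measure. The bounded density $w_*\coloneqq\sum_ib_i1_{\Gamma_i}/\sigma(\Gamma_i)$ satisfies $W_1(\rho_{w_*},\nu)\le\varepsilon$. Choose uniformly bounded weights $w_j\to w_*$ a.e. Then
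\[
W_1(\rho_{w_j},\rho_{w_*})\le\int|T|\,|w_j-w_*|\d\sigma\to0 .
\]

(ii) Now $\zeta$ is smooth. For $r\le1$, take $\eta=\chi\zeta$ with $\chi\coloneqq\min\{1,(1-|z|)/\sqrt r\}$. Since $\Lambda(\chi<1)\le k\sqrt r$, we find
\begin{equation}\label{eq:E}
e(r)\le E\sqrt r,\qquad E\coloneqq Lk\|\zeta\|_\infty+2k\|\zeta\|_\infty^2+\|\nabla\zeta\|_\infty^2 .
\end{equation}
We have $\lambda(1)\le\min\{1,\lambda_0\}$ and $\alpha\le\frac14$. Thus \eqref{eq:ode} gives
\begin{equation}\label{eq:rate}
\F(\gamma_t)-\F(\rho_w)\le\big(y(1)+E\sqrt{\lambda_0}\big)\Big(\frac{1+\lambda_0}{1+\lambda_0t}\Big)^\alpha ,\qquad t\ge1,
\end{equation}
which proves (ii).
\end{proof}

\begin{example}[One reference generator for all targets]
Let $c\colon[0,\infty)\to\R^d$ be a $1$-Lipschitz curve with dense range, and let $x_0=(\frac12,z_0)\in\Gamma$. Put
\[
T(x)\coloneqq c\Big(\max\Big\{0,\log\frac1{2|x-x_0|}\Big\}\Big).
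\]
Then $T\in L_2$, and $|\nabla T|\le|x-x_0|^{-1}$ is integrable because $Z$ has dimension $k+1\ge2$. So $T\in W^{1,1}$. Further, $T$ is continuous away from $x_0$ and takes on $\Gamma$ all values $c(r)$, $r>0$. Hence $\supp\pi=\R^d$. With this $T$, already for $k=1$, the regularized flow of $\F_\nu$ converges to $\nu$ for every $\nu\in\P_2(\R^d)$ and every $g_0\in L_2$.
\end{example}

\begin{example}[Linear reference generator]\label{ex:linear}
Let $k=d+2$ and $T(s,z)=R\,(z_1,\dots,z_d)$ with $R>0$. The first $d$ coordinates of a uniform point on the sphere in $\R^{d+2}$ are uniform on the unit ball. Thus $\pi$ is the uniform measure on the closed ball $\mathbb B_R\subset\R^d$, and the equation becomes $\partial_tg=\lambda\Delta g-p$. The flow of $\F_\nu$ converges for every $\nu$ supported in $\mathbb B_R$. If $\nu$ has a density in $C^\infty(\mathbb B_R)$, which may vanish, then $\nu=\rho_w$ for $w=\frac{\d\nu}{\d\pi}\circ T$, and the rate is algebraic.
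\end{example}

For fixed $k$, our exponent $\alpha$ deteriorates as $w$ concentrates. A larger latent dimension removes this dependence, because \eqref{eq:poh} involves only a one-sided bound on $\nabla\xi$.

\begin{corollary}\label{cor:poly}
Let $0<\varepsilon\le R$ and $N\coloneqq\lceil(3R/\varepsilon)^d\rceil$. There are $k=O(N^2)$ and a smooth curve $T=T(s)$ in $\mathbb B_R$, depending only on $d,R,\varepsilon$, with the following property. Let $\F$ be admissible, $g_0\in L_2$, and let $\lambda$ be as in Theorem~\ref{thm:B} with $\lambda_0\le N^{-8}$. Then every strong solution satisfies
\[
\F(\gamma_t)\le\F(\nu)+L\varepsilon+C(1+\lambda_0t)^{-1/6},\qquad t\ge1,
\]
for all $\nu$ supported in $\mathbb B_R$, where $C$ depends only on $L,R$ and $\|g_0\|$. For $\lambda_0=N^{-8}$, the error is $O(\varepsilon)$ from time $N^8\varepsilon^{-6}=O(\varepsilon^{-8d-6})$ on, as $\varepsilon\downarrow0$.
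\end{corollary}

\begin{proof}
By a volume comparison, $\mathbb B_R$ contains an $\varepsilon$-net $y_1,\dots,y_N$, with repetitions allowed. Let $T=y_i$ on the middle third of $[\frac{i-1}N,\frac iN]$. Interpolate smoothly along segments and extend constantly at both ends, so that $|T'|\le CN$ and $|T''|\le CN^2$. Fix a smooth probability density $\beta$ supported in $(\frac13,\frac23)$, and put $k\coloneqq N^2\lceil\|\beta\|_{C^1}\rceil$.

Given $\nu$, choose $\rho=\sum_ib_i\delta_{y_i}$ with $W_1(\rho,\nu)\le\varepsilon$, and set $w(s)\coloneqq N\sum_ib_i\beta(Ns-i+1)$. Then $\rho_w=\rho$ and $w,|w'|\le k$. The field \eqref{eq:xi} is $\xi=(b(s),w(s)z/k)$ with $|b|\le1$ and $b'=1-w\le1$. Hence $\|\xi\|_\infty\le\sqrt2$. For unit vectors $a=(a_s,a_z)$,
\[
a\cdot\nabla\xi\,a=(1-w)a_s^2+\frac{w'}k\,a_s\,z\cdot a_z+\frac wk|a_z|^2\le\frac32 .
\]
So we can take $\kappa=\frac32$ and $\alpha=\frac16$. Further, $\zeta=bT'$ satisfies $\|\zeta\|_\infty\le CN$ and $\|\nabla\zeta\|_\infty\le CN^2$, so that $E\le CN^4$ in \eqref{eq:E}. Finally, $y(1)\le2LR+(\|g_0\|+R+2L)^2$ by \eqref{eq:energy}. The claim follows from \eqref{eq:rate} and $\F(\rho)\le\F(\nu)+L\varepsilon$.
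\end{proof}

An exponent growing with $d$ is to be expected here, since by Example~\ref{ex:smooth} the corollary includes the global minimization of non-convex potentials.

\section{Minimizing Movements in the Wasserstein Space}\label{sec:mm}
In this section, we regard the Sobolev term as a functional of the measure. For $T\in L_2$, we minimize over random generators and define
\[
\Sob_T(\mu)\coloneqq\inf\Big\{\frac12\int\|\nabla h\|^2\d P(h):\ P\in\P(H^1_\Gamma),\ \int\mu_{T+h}\d P(h)=\mu\Big\}.
\]
This functional is convex along mixtures. Its sublevel sets are compact with respect to $W_1$, and the infimum is attained when it is finite. Indeed, $\|\nabla\cdot\|^2$ has compact sublevel sets in $L_2$, so measures $P_j$ of bounded cost are tight on $L_2$. Along a narrowly convergent subsequence, the cost is lower semicontinuous. The corresponding mixtures converge narrowly with bounded second moments, and hence in $W_1$.

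\begin{remark}[The one-dimensional case]
Let $d=k=1$ and $T(s,z)=z$, and let $\mu$ be supported in $[-1,1]$ with density $f$. Then
\[
\Sob_T(\mu)=\frac18\int_{-1}^1\frac{\d y}{f(y)}-\frac12 ,
\]
so we recover the integral of $1/f$ found in \cite{DRSS}. To see this, note that $u=T+h$ satisfies $\|\nabla h\|^2=\|\nabla u\|^2-1$, and $\frac12\int_{-1}^1\phi\d y=\int\phi(u)\partial_zu\d\Lambda$ for bounded continuous $\phi$. Averaging over $P$, applying the Cauchy--Schwarz inequality and optimizing in $\phi$ gives the lower bound. If it is finite, the rescaled quantile function attains it.
\end{remark}

For constant $\lambda>0$ and admissible $\F\ge0$, put $\G\coloneqq\F+\lambda\Sob_T$ and consider the scheme
\begin{equation}\label{eq:jko}
\mu_n\in\argmin_{\mu\in\P_2(\R^d)}\Big\{\G(\mu)+\frac1{2\tau}W_2^2(\mu,\mu_{n-1})\Big\},\qquad\tau>0,\quad\G(\mu_0)<\infty .
\end{equation}
Minimizers exist by the compactness just shown. We have $\sum_nW_2^2(\mu_n,\mu_{n-1})\le2\tau\G(\mu_0)$. Hence, by \cite[Proposition 3.3.1]{AGS}, the piecewise constant interpolations converge pointwise in $W_1$ along some sequence $\tau\downarrow0$. We call every such limit a \emph{generalized minimizing movement}.

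\begin{theorem}\label{thm:C}
Let $\F\ge0$ be admissible, and let $\nu\in\P_2(\R^d)$ satisfy $\F(\nu)=0$. For every $\tau>0$, every sequence \eqref{eq:jko} satisfies the following.
\begin{enumerate}[(i)]
\item If $T=Q_\nu$ and $k\ge1$, then $\G(\mu_n)\le(1+\tau k^2\lambda/4)^{-n}\G(\mu_0)$.
\item If $k$ and $T$ are as in Example~\ref{ex:linear}, $\supp\nu\subseteq\mathbb B_R$ and $\lambda\le1$, then
\[
\G(\mu_n)\le\max\Big\{C\sqrt\lambda,\ \big(1+\tau\lambda^{d+1}/C\big)^{-n}\G(\mu_0)\Big\},\qquad C=C(d,R,L).
\]
\end{enumerate}
Every generalized minimizing movement satisfies the same bounds with $(1+\tau c)^{-n}$ replaced by $e^{-ct}$.
\end{theorem}

\begin{proof}
Write $\G_n\coloneqq\G(\mu_n)$ and $\delta_n\coloneqq W_2(\mu_n,\mu_{n-1})$, so that $\delta_n^2\le2\tau(\G_{n-1}-\G_n)$. Suppose that $\G(\rho)\le\G_n$ and that
\begin{equation}\label{eq:dual}
\int\phi\d(\rho-\mu_n)\le A\|\nabla\phi\|_{L_2(\mu_n)}\qquad\text{for all }\phi\in C_c^\infty(\R^d).
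\end{equation}
We argue as in \cite{Peyre}. By the Riesz representation theorem, $\rho-\mu_n=-\dive(v\mu_n)$ with $\|v\|_{L_2(\mu_n)}\le A$. The curve $\rho^\theta\coloneqq(1-\theta)\mu_n+\theta\rho$ thus solves the continuity equation with velocity $v\,\frac{\d\mu_n}{\d\rho^\theta}$, whose norm in $L_2(\rho^\theta)$ is at most $A/\sqrt{1-\theta}$. By \cite[Theorem 8.3.1]{AGS}, this gives $W_2(\mu_n,\rho^\theta)\le\theta A/\sqrt{1-\theta}$. Using $\rho^\theta$ as a competitor in \eqref{eq:jko}, we obtain by convexity
\[
\theta\big(\G_n-\G(\rho)\big)\le\frac1{2\tau}\Big(\Big(\delta_n+\frac{\theta A}{\sqrt{1-\theta}}\Big)^2-\delta_n^2\Big).
\]
Letting $\theta\downarrow0$ gives $\G_n-\G(\rho)\le A\delta_n/\tau$, and therefore
\begin{equation}\label{eq:step}
\tau\big(\G_n-\G(\rho)\big)^2\le2A^2(\G_{n-1}-\G_n).
\end{equation}

(i) Take $\rho=\nu$, for which $\G(\nu)=0$. Integrate \eqref{eq:gauss}, in case (b), against an optimal $P$ for $\mu_n$. The Cauchy--Schwarz inequality gives \eqref{eq:dual} with $A^2=2\Sob_T(\mu_n)/k^2\le2\G_n/(k^2\lambda)$. Now \eqref{eq:step} yields $(1+\tau k^2\lambda/4)\G_n\le\G_{n-1}$.

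(ii) We first construct $\rho$. Put $\varepsilon\coloneqq\sqrt\lambda$ and $Y\coloneqq(1-\varepsilon)Y_0+\varepsilon Y_1$, with independent $Y_0\sim\nu$ and $Y_1\sim\pi$. The law of $Y$ is at most $\varepsilon^{-d}\pi$. With $\chi\coloneqq\min\{1,2(1-|z|)/\varepsilon\}$, consider the random generator
\[
u=(1-\chi)T+\chi Y\in T+H^1_\Gamma ,
\]
which takes values in $\mathbb B_R$, and let $\rho$ be the expectation of $\mu_u$. Since $\Lambda(\chi<1)\le k\varepsilon/2$, we have $\Sob_T(\rho)\le C/\varepsilon$ and $W_1(\rho,\nu)\le C\varepsilon$. Thus $\G(\rho)\le C_0\sqrt\lambda$ for some $C_0=C_0(d,R,L)\ge1$.

Conditionally on a latent point with $\chi\ge\frac12$, the law of $u$ is at most $(2/\varepsilon)^d\pi$. If $\chi<\frac12$, then $|z|>\frac34$, and conditionally on $|z|$ and $Y$, the point $u$ is uniform on a ball of radius at least $3R/8$. Altogether, $\rho\le M\pi$ with $M\coloneqq(3/\varepsilon)^d$.

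Let $w\coloneqq\frac{\d\rho}{\d\pi}\circ T\le M$. For any $v\in T+H^1_\Gamma$, put $f\coloneqq\phi\circ v$ and $\bar f\coloneqq\int f\d\Lambda$. The trace and Poincar\'e inequalities in $W^{1,1}(Z)$ give
\[
\int\phi\d(\rho-\mu_v)=\int(f-\bar f)\,w\d\sigma\le CM\|\nabla f\|_{L_1}\le CM\|\nabla\phi\|_{L_2(\mu_v)}\|\nabla v\| .
\]
Integrating against an optimal $P$, we get \eqref{eq:dual} with $A^2=CM^2(1+\Sob_T(\mu_n))$. As long as $\G_n\ge2C_0\sqrt\lambda$, we have $\G_n-\G(\rho)\ge\G_n/2$ and $A^2\le C\lambda^{-d-1}\G_n$. Then \eqref{eq:step} gives $(1+\tau\lambda^{d+1}/C)\G_n\le\G_{n-1}$. Since $\G_n$ is non-increasing, (ii) follows.

The last assertion follows from the lower semicontinuity of $\G$ with respect to $W_1$.
\end{proof}

\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{thm:ex}}
The argument is standard for differences of convex functionals, compare \cite{RS}. First let $p$ be a given measurable function with $|p|\le L$. After the time change $t\mapsto\theta(t)$, the linear theory \cite[Theorem 3.6]{Brezis} shows that $\partial_th=\lambda\Delta h-p$ has exactly one strong solution for each $h(0)\in L_2$, namely \eqref{eq:duhamel}. For every $t_1<\infty$, the integral term in \eqref{eq:duhamel} is bounded in $H^1(0,t_1;L_2)\cap L_\infty(0,t_1;H^1_\Gamma)$, uniformly in $p$.

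Define $g_n$ recursively on the intervals $[\frac jn,\frac{j+1}n]$ by solving the linear equation with $p=p_{n,1}-p_{n,2}$, where $p_{n,i}\in\partial F_i(g_n(j/n))$ is constant on the interval. By the bounds above, the compactness of $H^1_\Gamma\subset L_2$ and the Arzel\`a--Ascoli theorem, a subsequence converges in $L_2$, locally uniformly in time, to some $g$. Then also $g_n(\lfloor nt\rfloor/n)\to g(t)$ locally uniformly. The $p_{n,i}$ are locally bounded, so we may assume that they converge weakly to some $p_i$ in each $L_2(0,t_1;L_2)$. The subdifferential inequality passes to this strong--weak limit, and hence $p_i(t)\in\partial F_i(g(t))$ for a.e.\ $t$. Passing to the limit in \eqref{eq:duhamel} shows that $g$ is a strong solution.

Now let $g$ be any strong solution. It satisfies \eqref{eq:duhamel} by uniqueness for the linear equation. We apply the chain rule for convex functionals \cite[Lemma 3.3]{Brezis} to $F_1$, $F_2$ and $\frac12\|\nabla\cdot\|^2$. It shows that $G$ is locally absolutely continuous on $(0,\infty)$ with
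\[
G'=\langle p-\lambda\Delta h,\partial_tg\rangle+\frac{\lambda'}\lambda D=-\|\partial_tg\|^2+\frac{\lambda'}\lambda D .
\]
Finally, put $a\coloneqq\|g_0-T\|$. Since $\theta(1)-\theta(r)\ge\lambda(1)(1-r)$, formulas \eqref{eq:duhamel} and \eqref{eq:heat} give $\|h(1)\|\le a+L$ and $\sqrt{\lambda(1)}\|\nabla h(1)\|\le a+2L$. Therefore
\[
G(1)\le F(T)+L(a+L)+\tfrac12(a+2L)^2\le F(T)+(a+2L)^2 .\tag*{$\Box$}
\]

\subsection{Proof of Proposition \ref{prop:limit}}
Fix $t_1<\infty$. For the distance kernel, \cite[Theorem 1.2]{RSW} states that there is a unique global solution $\bar\gamma$ whose density and whose velocity's Lipschitz constant are bounded on bounded time intervals. In the smooth case, existence, uniqueness and the Lipschitz bound are classical. Transporting $g_0$ along the velocity field gives generators $\bar g(t)$ of $\bar\gamma_t$ with $\partial_t\bar g=-\bar p$, where $\bar p=\nabla\Phi_{\bar\gamma_t}(\bar g)$. We claim that, for some $M$ and all $t\le t_1$,
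\begin{equation}\label{eq:onesided}
\langle p-\bar p,u-\bar g\rangle\ge-M\|u-\bar g\|^2\qquad\text{for all }u\in L_2,\ p\in\partial_*F(u).
\end{equation}
In the smooth case, this follows from the Lipschitz continuity of the gradient. For the distance kernel, write $p=p_1-p_2$ and $\bar p=\bar p_1-\bar p_2$ with the corresponding subgradients of $F_1$ and $F_2$. Since $d\ge2$, the integrals $\int|y-y'|^{-1}\d\bar\gamma_t(y')$ are bounded by some $M_0$, uniformly in $y$ and $t\le t_1$. The inequality $|a+b|\le|a|+\frac{a\cdot b}{|a|}+\frac{|b|^2}{2|a|}$ then gives
\[
0\le F_2(\bar g+\eta)-F_2(\bar g)-\langle\bar p_2,\eta\rangle\le M_0\|\eta\|^2\qquad\text{for all }\eta\in L_2 .
\]
With $\eta=u-\bar g$, it follows that
\[
\langle p_2,\eta\rangle\le F_2(\bar g+2\eta)-F_2(\bar g+\eta)\le\langle\bar p_2,\eta\rangle+4M_0\|\eta\|^2 .
\]
Together with the monotonicity of $\partial F_1$, this proves \eqref{eq:onesided}.

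Let $\hat g$ solve the linear problem $\partial_t\hat g=\lambda\Delta(\hat g-T)-\bar p$ with $\hat g(0)=g_0$. By \eqref{eq:duhamel}, the strong continuity of the semigroup and dominated convergence, $\hat g\to\bar g$ in $L_2$ uniformly on $[0,t_1]$ as $\lambda(0)\to0$. By \eqref{eq:onesided},
\[
\frac12\frac{\d}{\d t}\|g-\hat g\|^2\le-\langle p-\bar p,g-\hat g\rangle\le M\|g-\bar g\|^2+2L\|\hat g-\bar g\| .
\]
Gronwall's lemma yields $g\to\bar g$ uniformly on $[0,t_1]$, and $W_2(\gamma_t,\bar\gamma_t)\le\|g(t)-\bar g(t)\|$ concludes the proof.\hfill$\Box$

\end{document}
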